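# Replay For Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Experience replay (Lin, 1993; Mnih et al., 2015) trains a learner on off-policy data, and off-policy temporal-difference (TD) learning with function approximation can diverge. Most remedies change the update rule. We show that it is enough to choose what to replay. The priority of a state-action pair is the variance its predicted value would have if past updates had been perturbed.

With this priority, the unmodified linear TD update is stable for every feature map, every discount $\gamma<1$ and every sequence of target policies, including the greedy policies of Q-learning. For a fixed policy, it converges almost surely to the value function whenever that function is representable. In general, with $d$ normalized features, $\tilde O(d/(1-\gamma))$ mini-batch updates bring the maximum-norm error within a factor $O(\sqrt d/(1-\gamma))$ of the best approximation. We show that both quantities are optimal up to logarithms. The buffer must satisfy a coverage condition, and we show that its threshold is exact: below it, no algorithm can succeed in general. The scheme can be combined with replay that is biased towards safe behavior, and it gives a near-optimal control algorithm when the greedy policy is refreshed periodically.

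## 1 Introduction

A reinforcement learning agent that stores its transitions can decide which of them to learn from. Szlak and Shamir (2021a) proposed treating this decision as a means of control: keep the learning rule fixed, and obtain the desired behavior through the sampling scheme. They asked which schemes lead to convergence, gave a sufficient condition for tabular Q-learning, and biased replay towards bad outcomes to obtain safer policies.

The question is most pressing when values are approximated. In a table, each expected update applies one coordinate of a maximum-norm contraction, however often that coordinate is chosen. With shared parameters, an update at one state moves the predictions at others. The sampling frequencies then decide whether learning is stable at all. Linear TD learning can diverge even when the true values are exactly representable (Baird, 1995; Tsitsiklis and Van Roy, 1997). This failure is known as the deadly triad (Sutton and Barto, 2018). Neither uniform replay nor prioritization by TD error prevents it.

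We give a replay scheme that does. Alongside the parameters, we maintain a covariance matrix recording how perturbations have propagated through the updates so far. We then replay the pair whose prediction has the largest variance. Its target is a discounted prediction at another pair, so the target has smaller variance than the prediction being updated. The update therefore lowers the total variance of the parameters, whatever the next state and target action are. For a fixed target policy the matrix never uses the rewards, so the scheme is not solving the problem on the side.

We first give a sufficient condition on a replay scheme and derive stability, convergence and finite-time bounds from it (Theorems 1–3). We then construct schemes that satisfy it and apply them to control and safety (Theorems 4 and 5). Finally, we prove matching lower bounds (Theorems 6 and 7).

For Q-learning whose target policy changes at every step, we prove boundedness, local convergence, and a performance bound for any policy it settles on. We do not prove that it always settles. Our global guarantee for control uses a periodically refreshed policy.

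## 2 Previous work

**Experience replay.** Schaul et al. (2016) prioritize transitions by TD error, and Fujimoto et al. (2020) relate such priorities to changes of the loss. Szlak and Shamir (2021a,b) analyze biased and uniform replay for tables. Using uncertainty to select or weight updates is an existing idea (Geist and Pietquin, 2010; Kumar et al., 2020; Carrasco-Davis et al., 2025). We are not aware of an earlier proof that a rule of this kind stabilizes off-policy TD learning for arbitrary features.

**Off-policy learning with function approximation.** Gradient TD methods (Sutton et al., 2009) alter the update. They converge to the TD fixed point of the data distribution, which can be arbitrarily inaccurate (Kolter, 2011). Other methods add target networks together with regularization or truncation (Zhang et al., 2021; Chen et al., 2022). Emphatic and density-ratio methods (Sutton et al., 2016; Hallak and Mannor, 2017) use importance ratios to reweight updates towards the visitation of the target policy. Meyn (2024) keeps linear Q-learning bounded through the choice of behavior policy.

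The closest work is that of Kolter (2011), later extended by Roderick et al. (2023). Kolter also keeps the TD update and changes the sampling distribution, by projecting it onto a semidefinite constraint built from the transitions of the target policy. His error bound is in a weighted Euclidean norm and depends on the mismatch with the stationary distribution. Our scheme solves no such program and tolerates arbitrary changes of the target policy. Its error bound is in the maximum norm and contains no density ratio.

If trajectories can be simulated from any pair, Monte Carlo regression on an optimal design gives an approximation factor of $\sqrt d$ (Lattimore et al., 2020). Here the successor of a stored pair need not itself be stored, so trajectories are unavailable. Without further conditions, learning from such data can be impossible (Wang et al., 2021; Amortila et al., 2020; Zanette, 2021). Theorem 6 locates the boundary.

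**Tools.** The proofs use the energy inequality of the least-mean-squares filter (Hassibi et al., 1996), bounding ellipsoids (Schweppe, 1968), and the noise decomposition of Tsitsiklis (1994). Sampling the point of largest predictive variance is classical in regression design (Wynn, 1970).

## 3 Setting and algorithm

### 3.1 Setting

Consider an MDP with finite state and action sets, whose sizes appear in none of our theorems. A pair $x=(s,a)$ produces an outcome $(r,s')\sim q(\cdot\mid x)$ with $r\in[-1,1]$. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The value functions $Q^\pi,V^\pi,Q^*,V^*$ are defined as usual and are bounded by $H$.

Each pair has a feature vector $\phi(x)\in\mathbb R^d$ with Euclidean norm $\|\phi(x)\|\le1$. We write
$$Q_\theta(x)=\phi(x)^\top\theta,\qquad \varepsilon_\pi=\min_\theta\|Q_\theta-Q^\pi\|_\infty .$$
Restricting to the span of the features, we may assume that they span $\mathbb R^d$. Fix $\kappa>0$ such that some distribution $\nu$ on pairs satisfies
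$$\Sigma_\nu:=\mathbb E_\nu[\phi\phi^\top]\succeq\kappa I .$$
The distribution $\nu$ need not be the data distribution.

By the theorem of Kiefer and Wolfowitz (1960), some $\nu$ satisfies $\phi(x)^\top\Sigma_\nu^{-1}\phi(x)\le d$ for all $x$. Replacing $\phi$ by $(d\Sigma_\nu)^{-1/2}\phi$ preserves the function class and the norm bound, and gives $\kappa=1/d$. We call such features *normalized*. The theorems do not require normalization.

### 3.2 TD learning with variance tracking

We first leave the choice of pairs open.

> **Algorithm 1.**
>
> **Input:** $\theta_0$, deterministic step sizes $\alpha_t\in(0,1]$, and a number $v\in(\gamma^2,1]$.
>
> **Initialize:** $g=(v-\gamma^2)\kappa$, $\rho_t=\alpha_tg/2$, $X_0=I/d$.
>
> **For** $t=0,1,\dots$
>
> 1. Choose a pair $x_t$ and a target policy $\pi_t$. Let $\phi_t=\phi(x_t)$.
> 2. Obtain an outcome $(r_t,s'_t)$ of $x_t$. Let $\phi'_t=\sum_a\pi_t(a\mid s'_t)\phi(s'_t,a)$.
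> 3. Set $\theta_{t+1}=\theta_t+\alpha_t\,(r_t+\gamma\phi_t'^\top\theta_t-\phi_t^\top\theta_t)\,\phi_t$.
> 4. With $M_t=I-\alpha_t\phi_t(\phi_t-\gamma\phi'_t)^\top$, set
> $$X_{t+1}=(1+\rho_t)M_tX_tM_t^\top+\frac{\rho_t}{2}\Big(\phi_t\phi_t^\top+\frac Id\Big).$$

Step 3 is the standard TD update, and it is Q-learning when $\pi_t$ is greedy for $Q_{\theta_t}$. In the mini-batch version, $r_t$ and $\phi'_t$ are averages over $m$ outcomes of $x_t$. In all cases $\phi_t'$ lies in the convex hull of the features.

The matrix $X_t$ is used only to choose pairs. It is the covariance of an ensemble of learners that share their transitions and target actions, receive independent noise in targets and parameters, and have their spread slightly inflated at each step. Define
$$\sigma_t^2(x)=\phi(x)^\top X_t\phi(x),\qquad \bar\sigma_t=\max_x\sigma_t(x),\qquad \tau_t=\operatorname{tr}X_t .$$
We call $\sigma_t^2(x)$ the *prediction variance* of $x$. Let $\mathcal F_t$ be the history before step 1.

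**Assumption 1.** For every $t$, $\ \mathbb E[\sigma_t^2(x_t)\mid\mathcal F_t]\ge v\,\bar\sigma_t^2$.

We say that the assumption holds *surely* if it holds without the expectation. Section 4.1 gives schemes that satisfy it by construction.

### 3.3 Convergence of TD learning with variance tracking

The first lemma shows that $X_t$ bounds the error of the learner, under any replay scheme.

**Lemma 1.** *Let $f_{t+1}=M_tf_t+\alpha_t(\xi_t\phi_t+z_t)$, where $\xi_t\in\mathbb R$ and $z_t\in\mathbb R^d$ are arbitrary. Put $\lambda_t=\rho_t/(1+\rho_t)\ge\alpha_tg/3$ and*
$$W_0=d\|f_0\|^2,\qquad W_{t+1}=(1-\lambda_t)W_t+\lambda_t\,\frac{12\,(\xi_t^2+d\|z_t\|^2)}{g^2}.$$
*Then $f_tf_t^\top\preceq W_tX_t$. In particular, $|\phi(x)^\top f_t|\le\sigma_t(x)\sqrt{W_t}$ and $\|f_t\|^2\le\tau_tW_t$.*

The proof is an application of Cauchy–Schwarz (Appendix 7.1). The second lemma shows that Assumption 1 keeps $X_t$ small. We call the step sizes *standard* if $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

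**Lemma 2.** *Under Assumption 1:*

*(a) $\mathbb E\tau_t\le1$ for all $t$. If the assumption holds surely, then $\tau_t\le1$ on every sample path.*

*(b) If $\alpha_t=\alpha$ and $T\ge2/(\alpha g)$, then $\frac1T\sum_{t=T}^{2T-1}\mathbb E\bar\sigma_t^2\le2\kappa$.*

*(c) If the step sizes are standard, then $\limsup_t\tau_t\le1$ almost surely.*

The proof (Appendix 7.2) rests on the inequality
$$\operatorname{tr}(M_tX_tM_t^\top)\le\tau_t-\alpha_t\big(\sigma_t^2(x_t)-\gamma^2\bar\sigma_t^2\big),\tag{1}$$
which holds for every next state and target action. Together, the two lemmas give stability.

**Theorem 1 (Stability).** *Let Assumption 1 hold, and let the outcomes and target policies be chosen arbitrarily, even adversarially. Suppose $\theta^\circ\in\mathbb R^d$ and $b\ge0$ satisfy $|r_t+\gamma\phi_t'^\top\theta^\circ-\phi_t^\top\theta^\circ|\le b$ for all $t$. Then*
$$\big(\mathbb E\|\theta_t-\theta^\circ\|^2\big)^{1/2}\le\sqrt d\,\|\theta_0-\theta^\circ\|\exp\Big(-\frac g6\sum_{k<t}\alpha_k\Big)+\frac{4b}{g}.$$
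*If the assumption holds surely, the same bound holds for $\|\theta_t-\theta^\circ\|$ on every sample path.*

The choice $\theta^\circ=0$, $b=1$ is always valid. So under a sure scheme the iterates are bounded on every path, even with step size 1.

We next identify the limit. Let $q_t$ be the kernel from which the outcome at time $t$ is drawn, given everything up to and including step 1. For example, $q_t$ may be the empirical kernel of a growing buffer.

**Theorem 2 (Convergence).** *Let Assumption 1 hold with standard step sizes, and fix a policy $\pi$. Consider the event that $\pi_t\to\pi$ and that $q_t(\cdot\mid x)\to q(\cdot\mid x)$ weakly for every $x$ chosen infinitely often. Almost surely on this event,*
$$\limsup_{t\to\infty}\|Q_{\theta_t}-Q^\pi\|_\infty\le\frac{8\varepsilon_\pi}{g}.$$
*In particular, $Q_{\theta_t}\to Q^\pi$ if $Q^\pi$ is representable.*

Only the law of the outcome given the pair has to converge. The probabilities of choosing the pairs need not. The theorem assumes neither Bellman completeness nor a nonsingular TD system under the behavior policy.

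Averaging the iterates improves the approximation factor to
$$\Gamma=\frac{\sqrt\kappa}{g}=\frac1{(v-\gamma^2)\sqrt\kappa}.$$

**Theorem 3 (Finite time).** *Let Assumption 1 hold, with $\pi_t=\pi$, $\alpha_t=\alpha$ and $\theta_0=0$. Suppose each update averages $m\ge1$ conditionally independent outcomes, for each of which the conditional mean of $r+\gamma V^\pi(s')$ is within $\zeta$ of $Q^\pi(x_t)$. Let $T\ge2/(\alpha g)$ and $\bar\theta=\frac1T\sum_{t=T}^{2T-1}\theta_t$. Then*
$$\mathbb E\|Q_{\bar\theta}-Q^\pi\|_\infty\le15\,\Gamma\Big(\varepsilon_\pi+\zeta+H\sqrt{\frac{\min\{1,9d\alpha\}}{m}}\Big)+3H\sqrt d\,e^{-\alpha gT/6}.\tag{2}$$

Outcomes drawn from $q$ have $\zeta=0$. If the buffer holds $n$ independent outcomes of each stored pair, Hoeffding's inequality gives $\zeta=\tilde O(H/\sqrt n)$ with high probability.

For normalized features and $v=1$, we have $\Gamma\le H\sqrt d$ and $g\ge1/(dH)$. With $\zeta=0$, the error is then $O(H\sqrt d\,\varepsilon_\pi)+\delta$ after either of the following:

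- $O(dH\log(dH/\delta))$ updates, with step size 1 and batch size $O(dH^4/\delta^2)$;
- $\tilde O(d^3H^5/\delta^2)$ single-transition updates.

Theorems 1–3 are proved in Appendices 7.3–7.5.

## 4 Replay for stability

### 4.1 Prediction-variance prioritized replay

Let $B$ be the nonempty set of stored pairs. We measure its coverage by
$$c(B)=\min_{u\ne0}\frac{\max_{x\in B}|\phi(x)^\top u|}{\max_x|\phi(x)^\top u|}.$$
This number depends only on the geometry of the features. It equals 1 whenever every feature vector is a convex combination of stored features and their negatives. In particular, it equals 1 once every pair has been visited.

**Lemma 3.** *Each scheme below satisfies Assumption 1 with the stated $v$, provided that this value exceeds $\gamma^2$.*

*(a) Replay a stored pair of largest prediction variance. The assumption holds surely with $v=c(B)^2$.*

*(b) With probability $p$ do as in (a), and otherwise update any pair, such as the one just visited online. Here $v=p\,c(B)^2$.*

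*(c) Sample $x\in B$ with probability proportional to $\sigma_t^{2k}(x)$, where $k>0$. Here $v=c(B)^2|B|^{-1/k}$.*

*(d) Draw $k$ fresh transitions whose pairs are independent with law $\mu$, and use the one of largest prediction variance. Suppose that for every $X\succeq0$, the pairs with $\phi^\top X\phi\ge c^2\max_x\phi(x)^\top X\phi(x)$ have $\mu$-probability at least $p$. Here $v=c^2(1-(1-p)^k)$.*

The proof is in Appendix 7.6. Scheme (b) mixes online and replay updates, as the algorithm of Szlak and Shamir (2021a) does. Scheme (c) is proportional prioritization with the TD error replaced by the prediction variance. Scheme (d) does not need any pair to occur twice.

Updating $X_t$ takes $O(d^2)$ operations. Since $M_t-I$ has rank one, each stored priority can then be refreshed in $O(d)$ operations, the cost of recomputing one prediction.

### 4.2 Control and safe replay

Assumption 1 restricts which pair is replayed, but not which of its outcomes is used. The second choice remains available for shaping the policy, as proposed by Szlak and Shamir (2021a).

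For example, suppose every pair is visited infinitely often, and its stored outcomes are replayed with weights $e^{-\beta r}$. By the law of large numbers, $q_t$ converges to the correspondingly tilted kernel. Our theorems apply with this pessimistic kernel in the role of $q$. Theorem 1 also covers biases that depend on the current values, such as always replaying the outcome with the lowest target.

**Theorem 4 (Q-learning).** *Let Assumption 1 hold with standard step sizes, and let $\pi_t$ be a deterministic greedy policy for $Q_{\theta_t}$.*

*(a) Almost surely, $\limsup_t\|\theta_t\|\le4/g$.*

*(b) Suppose $q_t\to q$ as in Theorem 2. Almost surely, if $\pi_t$ is eventually equal to some $\pi$, then $\|V^*-V^\pi\|_\infty\le16H\varepsilon_\pi/g$.*

*(c) Suppose the assumption holds surely, $q_t=q$, and $Q^*=Q_{\theta^*}$. Let $\Delta>0$ satisfy $V^*(s)-Q^*(s,a)\ge\Delta$ for all suboptimal actions. If $\|\theta_0-\theta^*\|\le\Delta/(4\sqrt d)$, then $\theta_t\to\theta^*$ with probability at least $1-d\,(72H/(g\Delta))^2\sum_t\alpha_t^2$.*

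Under uniform replay, by contrast, $\theta^*$ can be repelling (Section 5). Holding the target policy fixed for a while gives a global guarantee.

**Theorem 5 (Periodic policy updates).** *Start from any deterministic policy. In each of $K$ rounds, evaluate the current policy as in Theorem 3, with outcomes drawn from $q$, and replace it by a deterministic greedy policy for $Q_{\bar\theta}$. Let $R$ be the right side of (2) with $\zeta=0$ and with $\varepsilon_\pi$ replaced by its maximum over deterministic policies. The final policy $\hat\pi$ satisfies*
$$\mathbb E\|V^*-V^{\hat\pi}\|_\infty\le2H\gamma^K+2H^2R .$$

Because Theorem 3 is a maximum-norm bound, the classical analysis of approximate policy iteration applies directly (Bertsekas and Tsitsiklis, 1996). The proofs of both theorems are in Appendices 7.7 and 7.8.

### 4.3 Optimality

Scheme (a) works whenever $c(B)>\gamma$. The next theorem shows that changing the update rule cannot relax this requirement.

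**Theorem 6 (Exact coverage threshold).** *Fix a finite state set with a single action, features whose set of values is closed under negation, and a set $B$ of stored states. The following are equivalent.*

*(i) $c(B)>\gamma$.*

*(ii) In every MDP with a representable value function, TD learning with scheme (a), standard step sizes and outcomes drawn from $q$ converges to it almost surely.*

*(iii) Among MDPs with representable value functions, the outcome laws of the states in $B$ determine the value function.*

The necessity of (i) adapts the constructions of Amortila et al. (2020) and Zanette (2021). The theorem says that as soon as their obstruction disappears, plain TD learning succeeds.

The approximation factor is also optimal among methods that, like Algorithm 1, see next states only through their features.

**Theorem 7.** *Let $d,n\ge1$ and $0<\varepsilon\le\min\{1,2\sqrt{\ln(4n)/d}\}$. There is a state set with a single action and features in $\mathbb R^d$ such that the following holds. Take any algorithm that adaptively selects $n$ states, observes the reward and next feature vector of each, and outputs an estimate $\hat Q$. On some MDP with $\varepsilon_\pi\le\varepsilon$,*
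$$\mathbb E\|\hat Q-Q^\pi\|_\infty\ge\frac\gamma8\,H\varepsilon\sqrt{\frac d{\ln(4n)}}.$$

The construction combines nearly orthogonal features (Du et al., 2020; Lattimore et al., 2020) with aliased states (Amortila et al., 2023). The proofs of both theorems are in Appendices 7.9 and 7.10.

## 5 Examples

The following examples have a single action and are computed exactly. We assume $\sum_t\alpha_t=\infty$.

**Prioritizing by TD error diverges.** This is a version of the example of Tsitsiklis and Van Roy (1996). Two states have features $1/2$ and $1$, both lead to the second state, all rewards are zero, and $\gamma=0.9$. The TD errors are $0.4\theta$ and $-0.1\theta$, and the two updates multiply $\theta$ by $1+0.2\alpha_t$ and $1-0.1\alpha_t$.

Suppose the larger absolute TD error gets probability at least $1/2$, as under uniform or prioritized replay. From $\theta_0>0$ we get $\mathbb E\theta_{t+1}\ge(1+0.05\alpha_t)\mathbb E\theta_t$, which diverges. Scheme (a) replays the second state and converges.

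If instead the first feature equals $\gamma$ and only that state is replayed, then $\sigma_t^2(x_t)=\gamma^2\bar\sigma_t^2$ and $\theta$ never moves. So the requirement $v>\gamma^2$ is sharp.

**Static priorities based on the features diverge.** Let $u_1,u_2,u_3$ be unit vectors in the plane that sum to zero. Take six states with features $\pm u_j$ and zero rewards. Fix any replay distribution that gives mass $\mu_j>0$ to each set $\{\pm u_j\}$, and let $\Sigma=\sum_j\mu_ju_ju_j^\top$.

The $\mu$-weighted projection of $\mathbb R^3$ onto the vectors with zero sum is $I-w\mathbf 1^\top$, where $w_j\propto1/\mu_j$ and $\sum_jw_j=1$. Its $(k,j)$ entry also equals $\mu_ju_k^\top\Sigma^{-1}u_j$. Choose $k$ with $w_k\ge1/3$. Let $\pm u_k$ loop to themselves, and send $\pm u_j$ to $\mp u_k$ for $j\neq k$. By the matrix determinant lemma, $A=\mathbb E[\phi(\phi-\gamma\phi')^\top]$ satisfies
$$\det A=\big(1-\gamma(1+w_k)\big)\det\Sigma .$$
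For $\gamma>3/4$ this is negative, so $A$ has a negative eigenvalue and $\mathbb E\theta_t$ diverges from the corresponding eigenvector. Scheme (a) converges on the same MDP, because $X_t$ responds to the transitions.

**No replay scheme needs fewer updates in general.** Take $d$ states with self-loops, reward 1 and tabular features, so that $\kappa=1/d$. An update multiplies the error of one coordinate by a factor of at least $\gamma$. From $\theta_0=0$, reaching error $\delta$ therefore takes at least $d\ln(H/\delta)/\ln(1/\gamma)$ updates. For $\gamma\ge1/2$ this is $\Omega(dH\ln(H/\delta))$, which matches Theorem 3 up to a logarithm.

## 6 Conclusions

The choice of what to replay is enough to remove the instability of off-policy linear TD learning. Prioritizing by prediction variance achieves this for all features and discounts. It works down to the exact coverage threshold, and its number of updates and approximation factor are near-optimal. It also leaves the choice of outcomes free for safety.

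Several questions remain open. We do not know whether Q-learning with an instantly greedy target always settles under this scheme. When $\varepsilon_\pi>0$, we bound the limiting error but do not show convergence to a single point. The scheme also stores a $d\times d$ matrix, and we do not know whether a small ensemble can replace it.

## 7 Appendix

Throughout, $g\le\kappa\le1$, $\rho_t\le1/2$ and $\Gamma\ge1$. Let $\mathcal G_t\supseteq\mathcal F_t$ be the history up to and including step 1.

We use the following consequence of the theorem of Robbins and Siegmund (1971).

**(RS)** Suppose the step sizes are standard and a nonnegative adapted sequence satisfies
$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1-c\alpha_t+C\alpha_t^2)Y_t+C\alpha_t^2$$
for constants $c,C>0$. Then $Y_t\to0$ almost surely.

Indeed, their theorem gives that $Y_t$ converges and that $\sum_t\alpha_tY_t<\infty$.

### 7.1 Proof of Lemma 1

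At $t=0$ we have $f_0f_0^\top\preceq\|f_0\|^2I=W_0X_0$. Assume the claim at time $t$. For any $w\in\mathbb R^d$,
$$|w^\top f_{t+1}|\le\sqrt{W_t}\,\big(w^\top M_tX_tM_t^\top w\big)^{1/2}+\alpha_t|\xi_t|\,|w^\top\phi_t|+\alpha_t\|z_t\|\,\|w\|.$$
Cauchy–Schwarz with the weights $1+\rho_t$, $\rho_t/2$ and $\rho_t/(2d)$ gives
$$(w^\top f_{t+1})^2\le\Big(\frac{W_t}{1+\rho_t}+\frac{2\alpha_t^2}{\rho_t}\big(\xi_t^2+d\|z_t\|^2\big)\Big)\,w^\top X_{t+1}w .$$
Now $1/(1+\rho_t)=1-\lambda_t$ and $2\alpha_t^2/\rho_t=8\rho_t/g^2\le12\lambda_t/g^2$. So the first factor is at most $W_{t+1}$, which completes the induction. The last two claims follow by evaluating at $\phi(x)$ and by taking traces. ∎

### 7.2 Proof of Lemma 2

For $u\in\mathbb R^d$, put $y=\phi_t^\top u$ and $y'=\gamma\phi_t'^\top u$, so that $M_tu=u+\alpha_t(y'-y)\phi_t$. Since $\alpha_t\|\phi_t\|^2\le1$,
$$\|M_tu\|^2\le\|u\|^2+2\alpha_ty(y'-y)+\alpha_t(y'-y)^2=\|u\|^2+\alpha_t(y'^2-y^2).$$
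Sum this over the columns $u$ of $X_t^{1/2}$. By convexity $\phi_t'^\top X_t\phi'_t\le\bar\sigma_t^2$, and (1) follows.

We also have $\bar\sigma_t^2\ge\operatorname{tr}(X_t\Sigma_\nu)\ge\kappa\tau_t$, and the term added in step 4 has trace at most $\rho_t$. Use (1), Assumption 1 and the identity $\alpha_t(v-\gamma^2)=2\rho_t/\kappa$ to get
$$\begin{aligned}\mathbb E[\tau_{t+1}\mid\mathcal F_t]&\le(1+\rho_t)\big(\tau_t-2\rho_t\bar\sigma_t^2/\kappa\big)+\rho_t\\&\le\tau_t+\rho_t\big(1-\bar\sigma_t^2/\kappa\big)\\&\le\tau_t+\rho_t(1-\tau_t).\end{aligned}\tag{3}$$
If the assumption holds surely, these inequalities hold without the expectation.

(a) This follows from the last line of (3) and $\tau_0=1$.

(b) Take expectations in the second line of (3) and sum over $T\le t<2T$. With $\rho=\alpha g/2$,
$$\frac\rho\kappa\sum_{t=T}^{2T-1}\mathbb E\bar\sigma_t^2\le\mathbb E\tau_T+\rho T\le1+\rho T\le2\rho T .$$

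(c) Let $D_t=\tau_{t+1}-\tau_t$. Since $\|M_t-I\|\le2\alpha_t$, we have $|\operatorname{tr}(M_tX_tM_t^\top)-\tau_t|\le8\alpha_t\tau_t$, and hence $|D_t|\le13\alpha_t(1+\tau_t)$.

Let $Y_t=(\tau_t-1)_+^2$. The function $\tau\mapsto(\tau-1)_+^2$ has a 2-Lipschitz derivative, so
$$Y_{t+1}\le Y_t+2(\tau_t-1)_+D_t+D_t^2 .$$
Using (3) and $(1+\tau_t)^2\le8+2Y_t$, we obtain
$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le(1-g\alpha_t)Y_t+169\alpha_t^2(8+2Y_t).$$
By (RS), $Y_t\to0$ almost surely. ∎

### 7.3 Proof of Theorem 1

For a fixed $\theta^\circ$, define
$$e_t=\theta_t-\theta^\circ,\qquad\xi_t=r_t+\gamma\phi_t'^\top\theta^\circ-\phi_t^\top\theta^\circ .$$
Step 3 of the algorithm reads
$$e_{t+1}=M_te_t+\alpha_t\xi_t\phi_t .\tag{4}$$
Lemma 1 with $z_t=0$ gives, on every sample path,
$$\|e_t\|^2\le\tau_t\Big(d\|e_0\|^2\exp\Big(-\frac g3\sum_{k<t}\alpha_k\Big)+\frac{12b^2}{g^2}\Big).$$
The second factor is deterministic, so Lemma 2(a) gives both claims. ∎

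### 7.4 Proof of Theorem 2

Let $\theta^\circ$ attain $\varepsilon_\pi$, and keep the notation of (4). Since $\varepsilon_\pi\le H$, we have $\|Q_{\theta^\circ}\|_\infty\le2H$. Each target $r+\gamma\phi'^\top\theta^\circ$ is therefore at most $1+2\gamma H\le2H$ in absolute value.

Write $\xi_t=b_t+n_t$ with $b_t=\mathbb E[\xi_t\mid\mathcal G_t]$. Then $\mathbb E[n_t^2\mid\mathcal G_t]\le4H^2$. Define
$$z_0=0,\qquad z_{t+1}=(1-\alpha_t)z_t+\alpha_tn_t\phi_t .\tag{5}$$
Since $n_t$ has conditional mean zero,
$$\mathbb E[\|z_{t+1}\|^2\mid\mathcal G_t]\le(1-\alpha_t)\|z_t\|^2+\alpha_t^2\,\mathbb E[n_t^2\mid\mathcal G_t].\tag{6}$$
By (RS), $z_t\to0$ almost surely. Subtracting (5) from (4) shows that $f_t=e_t-z_t$ satisfies
$$f_{t+1}=M_tf_t+\alpha_t(\tilde\xi_t\phi_t+z_t),\qquad\tilde\xi_t=b_t+(\gamma\phi'_t-\phi_t)^\top z_t .\tag{7}$$
Note that $|\tilde\xi_t|\le|b_t|+2\|z_t\|$.

On the event in the theorem, $b_t$ differs by $o(1)$ from
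$$\mathbb E_{(r,s')\sim q(\cdot\mid x_t),\,a'\sim\pi(\cdot\mid s')}\big[r+\gamma Q_{\theta^\circ}(s',a')\big]-Q_{\theta^\circ}(x_t).$$
By the Bellman equation for $Q^\pi$, this expression is at most $2\varepsilon_\pi$ in absolute value.

Apply Lemma 1 to (7). Since $\sum_t\lambda_t=\infty$, we get $\limsup_tW_t\le48\varepsilon_\pi^2/g^2$. Lemma 2(c) then gives $\limsup_t\|e_t\|\le7\varepsilon_\pi/g$. Finally, $\|Q_{\theta_t}-Q^\pi\|_\infty\le\|e_t\|+\varepsilon_\pi$. ∎

### 7.5 Proof of Theorem 3

Keep the notation of the previous proof, and put
$$\epsilon=\varepsilon_\pi+\zeta,\qquad\omega=H\sqrt{\min\{1,9d\alpha\}/m}.$$
Now $|b_t|\le2\epsilon$ and $\mathbb E[n_t^2\mid\mathcal G_t]\le4H^2/m$. Also $\kappa\|\theta^\circ\|^2\le\mathbb E_\nu[Q_{\theta^\circ}^2]\le4H^2$.

If $9d\alpha\ge1$, apply Lemma 1 to (4), with $f_t=e_t$ and $z_t=0$. In this case $\mathbb E\xi_t^2\le4(\epsilon^2+\omega^2)$.

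If $9d\alpha<1$, apply it to (7). Induction on (6) gives $\mathbb E\|z_t\|^2\le4H^2\alpha/m\le\omega^2$, and
$$\mathbb E\big[\tilde\xi_t^2+d\|z_t\|^2\big]\le8\epsilon^2+(8+d)\frac{4H^2\alpha}{m}\le8(\epsilon^2+\omega^2).$$

In both cases $e_t=f_t+z_t$ with $\mathbb E\|z_t\|\le\omega$, and for $t\ge T$,
$$\mathbb EW_t\le\overline W:=\frac{4dH^2}{\kappa}e^{-\alpha gT/3}+\frac{96(\epsilon^2+\omega^2)}{g^2}.$$
By Lemma 1, Cauchy–Schwarz and Lemma 2(b),
$$\mathbb E\|Q_{\bar\theta}-Q_{\theta^\circ}\|_\infty\le\omega+\frac1T\sum_{t=T}^{2T-1}\mathbb E\big[\bar\sigma_t\sqrt{W_t}\big]\le\omega+\sqrt{2\kappa\overline W}.$$
The last term is at most $3H\sqrt d\,e^{-\alpha gT/6}+14\Gamma(\epsilon+\omega)$. Adding $\varepsilon_\pi$ and using $\Gamma\ge1$ gives (2). ∎

### 7.6 Proof of Lemma 3

(a) For any pair $x$, apply the definition of $c(B)$ to $u=X_t\phi(x)$. By Cauchy–Schwarz,
$$c(B)\,\sigma_t^2(x)\le\max_{y\in B}|\phi(y)^\top X_t\phi(x)|\le\sigma_t(x)\max_{y\in B}\sigma_t(y).$$
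Hence $\max_{y\in B}\sigma_t(y)\ge c(B)\bar\sigma_t$.

(b) This follows from (a), because variances are nonnegative.

(c) Let $Y=\sigma_t^2(x)$, with $x$ uniform on $B$. The expected variance of the selected pair is $\mathbb EY^{k+1}/\mathbb EY^k$. By Jensen's inequality and (a),
$$\frac{\mathbb EY^{k+1}}{\mathbb EY^k}\ge(\mathbb EY^k)^{1/k}\ge|B|^{-1/k}c(B)^2\bar\sigma_t^2 .$$

(d) With probability at least $1-(1-p)^k$, one of the candidates has variance at least $c^2\bar\sigma_t^2$. ∎

### 7.7 Proof of Theorem 4

(a) Use the pathwise inequality of Appendix 7.3 with $\theta^\circ=0$ and $b=1$, together with Lemma 2(c).

(b) Apply Theorem 2 to each of the finitely many deterministic policies. If $\pi_t=\pi$ eventually, then $\pi$ is greedy for $Q_{\theta_t}$ for all large $t$. It follows that $Q^\pi(s,a)-V^\pi(s)\le16\varepsilon_\pi/g$ for all $s,a$. Therefore
$$\|V^*-V^\pi\|_\infty\le\gamma\|V^*-V^\pi\|_\infty+16\varepsilon_\pi/g,$$
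which gives the claim.

(c) Take $\theta^\circ=\theta^*$, and define $z_t$ by (5) with $n_t=r_t+\gamma V^*(s'_t)-Q^*(x_t)$. This is a martingale difference bounded by $2H$, so $z_t\to0$ almost surely. By (6), the sequence $\|z_t\|^2+4H^2\sum_{k\ge t}\alpha_k^2$ is a nonnegative supermartingale. Put $Z=g\Delta/(36\sqrt d)$. The maximal inequality gives
$$\Pr\big(\|z_t\|\ge Z\text{ for some }t\big)\le\frac{4H^2}{Z^2}\sum_t\alpha_t^2,$$
which is the stated failure probability.

On the complementary event, we show by induction that $\|e_t\|<\Delta/2$ for all $t$. This holds at $t=0$. Suppose it holds at all times $k<t$. Then every greedy action used so far was optimal, so $\xi_k=n_k$, and (7) holds with $b_k=0$ for $k<t$. Lemma 1 and $\tau_t\le1$ give
$$\|e_t\|\le\sqrt d\,\|e_0\|+\frac{\sqrt{12(4+d)}\,Z}{g}+Z<\frac\Delta4+\frac{9\sqrt d\,Z}{g}=\frac\Delta2 .$$
So (7) holds with $b_t=0$ at all times. Since $z_t\to0$, we get $W_t\to0$, and hence $e_t\to0$. ∎

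### 7.8 Proof of Theorem 5

Consider one round with policy $\pi$, evaluation error $\eta=\|Q_{\bar\theta}-Q^\pi\|_\infty$ and new policy $\pi'$. Let $\mathcal T$ and $\mathcal T^{\pi'}$ be the Bellman optimality and evaluation operators. Because $\pi'$ is greedy for $Q_{\bar\theta}$,
$$\mathcal T^{\pi'}V^\pi\ge\mathcal TV^\pi-2\eta\ge V^\pi-2\eta .$$
Iterating $\mathcal T^{\pi'}$ gives $V^{\pi'}\ge V^\pi-2H\eta$. Applying it once more gives
$$V^{\pi'}\ge\mathcal TV^\pi-2\eta-2\gamma H\eta=\mathcal TV^\pi-2H\eta .$$
Hence $\|V^*-V^{\pi'}\|_\infty\le\gamma\|V^*-V^\pi\|_\infty+2H\eta$.

By Theorem 3, the expectation of $\eta$ given the earlier rounds is at most $R$. The initial loss is at most $2H$, and unrolling the recursion proves the claim. ∎

### 7.9 Proof of Theorem 6

Lemma 3(a) and Theorem 2 show that (i) implies (ii). The algorithm in (ii) uses only outcomes of states in $B$, so (ii) implies (iii).

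Suppose now that $c(B)\le\gamma$. Choose $u$ with $\max_x|\phi(x)^\top u|=1$ and $|\phi(x)^\top u|\le\gamma$ on $B$. By symmetry, there are states $x^+$ and $x^-$ with $\phi(x^\pm)^\top u=\pm1$.

Let each $x\in B$ give reward zero, and move to $x^+$ with probability $\frac12(1+\phi(x)^\top u/\gamma)$ and to $x^-$ otherwise. Let every state outside $B$ loop to itself.

- If the rewards outside $B$ are zero, the value function is $0$.
- If the reward at each $x\notin B$ is $(1-\gamma)\phi(x)^\top u$, then $\phi^\top u$ solves the Bellman equation, so it is the value function.

Both value functions are representable, and they differ by 1 at $x^+$. The two MDPs agree on $B$, so (iii) fails. ∎

### 7.10 Proof of Theorem 7

Put $N=4n$ and $\ell=2\sqrt{\ln N/d}$. There are unit vectors $u_1,\dots,u_N$ with $|u_i^\top u_k|\le\ell$ for all $i\ne k$. Indeed, draw them uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, each of the fewer than $N^2/2$ pairs violates the bound with probability at most $2e^{-d\ell^2/2}=2/N^2$.

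The states are the pairs $(i,j)\in\{1,\dots,N\}^2$, and $(i,j)$ has feature $u_i$. Draw indices $k,j_1,\dots,j_N$ independently and uniformly. Every state $(i,j)$ moves to $(i,j_i)$, so the next feature vector always equals the current one.

In the *null* MDP all rewards are zero. For the *alternative* MDP, put $L=\gamma H\varepsilon/\ell$ and define the rewards as follows:

- each state $(k,j)$ gives $(1-\gamma)L$;
- each state $(i,j_i)$ with $i\ne k$ gives $(1-\gamma)L\,u_i^\top u_k/\gamma$;
- all other states give zero.

These rewards lie in $[-1,1]$ because $\varepsilon\le\min\{1,\ell\}$. The values in the three cases are $L$, $Lu_i^\top u_k/\gamma$ and $Lu_i^\top u_k$. The parameter $Lu_k$ is therefore exact except in the second case, where its error is at most $L\ell(1-\gamma)/\gamma=\varepsilon$.

Run the algorithm on both MDPs with the same internal randomness. In the null MDP its queries are independent of $k,j_1,\dots,j_N$. So the probability that some query $(i,j)$ has $i=k$ or $j=j_i$ is at most $2n/N=1/2$. If no query does, the two runs make the same observations and return the same estimate.

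The two value functions differ by $L$ at $(k,1)$, so on this event the two errors sum to at least $L$. Averaging over the hidden indices, some MDP in the family has expected error at least
$$\frac L4=\frac\gamma8\,H\varepsilon\sqrt{\frac d{\ln(4n)}}.\qquad∎$$
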